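# Doubly Exponential Bounds for Topological Types and Triangulations of Semi-algebraic Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Basu and Vorobjov proved a singly exponential bound on the number of homotopy types in a semi-algebraic family, and conjectured that such a bound also holds for homeomorphism types. We disprove the conjecture: one pencil of cubic hypersurfaces in $\mathbb R^m$ can contain $2^{2^{\Omega(m)}}$ homeomorphism types. The proof shows that the topology of a multi-cone carries out nested block elimination. For families in $\mathbb R^m$ with $n$ parameters, defined by $s\ge 8(m+n)$ polynomials of degree $d\ge2$, we show that the largest number of types is $(sd)^{n2^{\Theta(m)}}$. The same construction proves that semi-algebraic sets do not in general admit triangulations or Whitney stratifications of singly exponential size. It also applies to complex varieties.

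## 1 Introduction

Most topological invariants of a semi-algebraic set obey singly exponential bounds. A set in $\mathbb R^m$ defined by $s$ polynomials of degree $d$ has Betti numbers at most $(2sd)^{O(m)}$. Its homeomorphism type is harder to control, because the standard triangulations come from cylindrical decomposition and have doubly exponential size. Whether singly exponential triangulations or regular stratifications can be constructed is a long-standing question; see the survey of Basu (2017).

Basu and Vorobjov (2007) posed a counting version. For a semi-algebraic set $S\subset\mathbb R^m\times\mathbb R^n$, the fibres $S_y$ fall into finitely many homeomorphism types (Hardt 1980), and the known bound on their number is doubly exponential. They proved that the number of *homotopy* types is at most $(2^msnd)^{O(nm)}$. In their Section 1 they conjectured a singly exponential bound for homeomorphism types as well.

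We settle this conjecture with a construction that has a parallel in learning theory. Nguyen and Nguyen (2026) bound the complexity of hyperparameter tuning by *nested block elimination*. They remove blocks of variables of dimensions $d_1,\dots,d_K$ one after another, at a cost governed by $A_K=\prod_k(d_k+1)$, and then count connected sign cells in the parameter space. We show that this nested process is already present in the topology of a set defined without quantifiers. Each block costs $d_k+1$ dimensions, and the full exponent $A_K$ is attained.

**Contributions.**

- We construct algebraic sets in dimension $3+\sum_k(d_k+1)$ with $R^{A_K}$ topologically distinguished points, from about $R\sum_k d_k$ hypersurfaces (Theorem 4.5).
- We disprove the Basu–Vorobjov conjecture. The logarithm of the largest number of homeomorphism types is $n\,2^{\Theta(m)}\log(sd)$ when $d\ge2$ and $s\ge8(m+n)$ (Theorems 5.1 and 5.2).
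- We show that one cubic equation and one parameter suffice, and that complex algebraic families behave similarly (Theorems 6.1 and 6.2).
- We prove doubly exponential lower bounds for all triangulations and all Whitney stratifications of certain algebraic sets (Theorem 7.1).

**Technical difference and overviews.** Known doubly exponential lower bounds concern projections of a set, which a homeomorphism is free to ignore. We force it to respect them. A block $\theta\in\mathbb R^{d_k}$ is replaced by homogeneous coordinates $(\tau,z)$ with $\theta=z/\tau$. Eliminating $\theta$ then amounts to taking a closure and intersecting with $\{(\tau,z)=0\}$. Homeomorphisms commute with closures and Boolean operations, so they preserve every stage of the elimination.

**Notations.** We write $[R]=\{0,\dots,R-1\}$. The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\overline W$ denotes Euclidean closure. Implied constants are absolute unless indicated.

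### 1.1 Related Works

**Counting topological types.** The closest work is Basu and Vorobjov (2007), whose Example 1 gives $d^m$ types. Orevkov and Kharlamov (2003) count nonsingular projective hypersurfaces. For these, the type is constant on each component of the complement of the discriminant, so the count is singly exponential for fixed degree. Our examples are singular.

**Doubly exponential lower bounds.** Davenport and Heintz (1988), Weispfenning (1988), and Brown and Davenport (2007) prove such bounds for quantifier elimination and cylindrical decomposition. Lemma 4.2 is a Fourier–Motzkin blow-up in the same spirit. To our knowledge, no such bound was known for homeomorphism types or for arbitrary triangulations.

**Quantifiers and topology.** Basu and Zell (2010) encode a fixed number of quantifier blocks in Betti numbers, using fibred joins. Our local model, a moving family of lines through the origin, goes back to Whitney (1965). Our invariant is a simple version of the zero-dimensional part of the intrinsic stratification (King 1985).

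## 2 Preliminaries

### 2.1 Backgrounds on Real Algebraic Geometry

A *connected sign cell* of a finite set $\mathcal Q$ of real polynomials is a connected component of a nonempty set on which all their signs are prescribed. We use four standard results.

**Lemma 2.1** (Basu, Pollack and Roy 2005). *A set of $s$ polynomials of degree at most $\Delta$ on $\mathbb R^n$ has at most $(Cs\Delta)^n$ connected sign cells.*

For $\mathcal P\subset\mathbb R[a,x]$ with $x$ a single variable, the *roots over $a$* are the real roots of those $P(a,\cdot)$, $P\in\mathcal P$, that are not identically zero. The *sign table over $a$* is the ordered list of sign vectors of $\mathcal P$ at these roots and on the complementary intervals.

**Theorem 2.2** (Collins 1975; Basu, Pollack and Roy 2006, Theorem 5.16 and Section 11.1). *Let $\mathcal P$ consist of $s$ polynomials of degree at most $\Delta$. There is a set $\operatorname{Elim}(\mathcal P)\subset\mathbb R[a]$ of $O(s^2\Delta^3)$ polynomials of degree at most $2\Delta^2$ such that the sign table is constant on each of its connected sign cells.*

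**Lemma 2.3** (Thom; see Bochnak, Coste and Roy 1998, Section 2.5). *Take a finite set of univariate polynomials closed under differentiation, and impose on each member one of the conditions $\ge0$, $\le0$, $=0$. The solution set is empty or connected.*

**Theorem 2.4** (Hardt 1980). *Let $t:X\to\mathbb R$ be continuous and semi-algebraic. All but finitely many $y\in\mathbb R$ lie in an open interval $I$ such that $t^{-1}(I)$ is homeomorphic over $I$ to $t^{-1}(y)\times I$.*

### 2.2 Backgrounds on Topology

An *isotopy* of $X$ is a jointly continuous family of homeomorphisms $h_u:X\to X$, $u\in[0,1]$, with $h_0=\mathrm{id}$. It *preserves* $W$ if $h_u(W)=W$ for all $u$. A *closure term* is an expression built from set variables by Boolean operations and closure. Homeomorphisms commute with closure terms.

**Definition 2.5** (Intrinsic vertex). A point of $X$ is a *product point* if it has an open neighbourhood homeomorphic to $Z\times\mathbb R$ for some space $Z$. Otherwise it is an *intrinsic vertex*. We write $v(X)$ for the number of intrinsic vertices.

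Being an intrinsic vertex is a local property, and $v(X)$ is a homeomorphism invariant.

**Lemma 2.6.** *Let $X$ be a closed semi-algebraic set.*

1. *An intrinsic vertex is a vertex of every triangulation of $X$, and lies in a zero-dimensional stratum of every Whitney stratification. Moreover, $v(X)<\infty$.*
2. *A finite subset preserved by every isotopy of $X$ consists of intrinsic vertices.*

The proof is in Appendix A. Triangulations here need not be semi-algebraic.

## 3 Problem Settings

Let $S\subset\mathbb R^m\times\mathbb R^n$ be defined by a Boolean combination of sign conditions on at most $s$ polynomials of total degree at most $d$. Its fibres are $S_y=\{x:(x,y)\in S\}$. Let $H(m,n,s,d)$ be the largest possible number of homeomorphism types among the fibres of such a set.

**Conjecture** (Basu and Vorobjov 2007). *$H(m,n,s,d)$ admits a singly exponential bound.*

We refute its weakest natural form, $H(m,n,s,d)\le(2sd)^{(m+n)^{O(1)}}$.

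## 4 A General Topological Framework via Block Elimination

Fix integers $b,K,d_1,\dots,d_K\ge1$ and $R\ge2$. For $0\le k\le K$, let
$$U_k=\mathbb F^b\times\mathbb F^{d_1}\times\dots\times\mathbb F^{d_k},\qquad D_k=\dim U_k,$$
with coordinates $(t,\theta^{(1)},\dots,\theta^{(k)})$. Let $\pi_k:U_k\to U_{k-1}$ forget the last block.

We homogenize each block separately. Let
$$E=\mathbb F^b\times\mathbb F^{d_1+1}\times\dots\times\mathbb F^{d_K+1},$$
with coordinates $t$ and *block coordinates* $(\tau_k,z_k)\in\mathbb F\times\mathbb F^{d_k}$. Define
$$O_k=\{\tau_1\cdots\tau_k\ne0,\ \ (\tau_i,z_i)=0\text{ for all }i>k\}\subset E,$$
and let $\rho_k:O_k\to U_k$ be the map $(t,z_1/\tau_1,\dots,z_k/\tau_k)$.

**Proposition 4.1** (Closure eliminates a block). *If $W\subset U_k$ and $\pi_k(W)$ is closed, then*
$$\overline{\rho_k^{-1}(W)}\cap O_{k-1}=\rho_{k-1}^{-1}(\pi_k(W)).$$

Next we choose sets on which elimination is expensive. Put $R_K=R$ and $R_{k-1}=R_k^{d_k+1}$, so that
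$$T:=R_0=R^{A_K},\qquad A_K=\prod_{k=1}^K(d_k+1).$$
We define linear forms $\ell_{k,1},\dots,\ell_{k,D_k}$ on $U_k$, starting from $\ell_{0,i}=t_i$. The last $d_k$ forms at level $k$ are the coordinates of $\theta^{(k)}$. The others are determined, for $i=D_{k-1},\dots,1$ in turn, by
$$\ell_{k-1,i}\circ\pi_k=\sum_{j=0}^{d_k}R_k^{\,j}\,\ell_{k,i+j}.\tag{1}$$
By induction the forms at level $k$ span the dual of $U_k$, so they are a coordinate system. Let $G_{k,i}=\ell_{k,i}^{-1}([R_k])$, a union of $R_k$ parallel hyperplanes.

**Lemma 4.2** (Concatenating digits). *For $1\le i\le D_{k-1}$,*
$$\pi_k(G_{k,i}\cap\dots\cap G_{k,i+d_k})=G_{k-1,i}.$$

Put $\tau=\tau_1\cdots\tau_K$ and $\hat\ell_i=\tau\cdot(\ell_{K,i}\circ\rho_K)$. Each $\hat\ell_i$ is a polynomial of degree at most $K+1$, homogeneous of degree one in every block. The *marked hypersurfaces* $F_1,\dots,F_r\subset E$ are the zero sets of
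$$f_i=\prod_{a\in[R]}(\hat\ell_i-a\tau),\qquad 1\le i\le D_K,\tag{2}$$
followed by the zero sets of the individual block coordinates. Each is connected, since scaling the block coordinates to zero retracts it onto $\mathbb F^b\times\{0\}$.

**Proposition 4.3.** *There is a closure term $\Psi$ with $\Psi(F_1,\dots,F_r)=[T]^b\times\{0\}$.*

It remains to turn the marked hypersurfaces into a single space. Let $\Lambda_i=\{\eta\in\mathbb F^2:\eta_2=i\eta_1\}$. Given nonempty, connected, proper algebraic subsets $F_1,\dots,F_r$ of $E$, put $F_{r+1}=F_{r+2}=E$. Their *book* is
$$\mathcal B(F_1,\dots,F_r)=\bigcup_{i=1}^{r+2}F_i\times\Lambda_i\ \subset\ E\times\mathbb F^2.$$
We identify $E$ with the binding $E\times\{0\}$.

**Lemma 4.4** (A book remembers its marks). *A homeomorphism between two books over $E$ maps $E$ onto $E$, and maps each marked set of the first onto a marked set of the second. Every isotopy of a book preserves each marked set.*

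**Theorem 4.5** (Intrinsic vertices via nested block elimination). *In the book of the marked hypersurfaces, every point of $[T]^b\times\{0\}$ is an intrinsic vertex, where $T=R^{A_K}$.*

*Proof.* Every isotopy preserves $E$ and each $F_i$, by Lemma 4.4. It therefore preserves the finite set $\Psi(F_1,\dots,F_r)$. Apply Lemma 2.6. ∎

The remaining proofs for this section are in Appendix B.

**Example.** Take $b=K=d_1=1$ and $R=2$. For fixed $t$, the factors in (2) define four lines through the origin of the $(\tau,z)$-plane, with slopes $t/2$, $(t-1)/2$, $0$ and $1$. Two of them coincide exactly when $t\in\{0,1,2,3\}$. With more blocks, the loci of coincidence are themselves families of lines in the next plane. Their coincidences give $16$ points, then $256$, and so on.

## 5 Homeomorphism Types in Semi-algebraic Families

### 5.1 Upper Bound

**Theorem 5.1.** *For all $m,n,s,d\ge1$,*
$$\log H(m,n,s,d)=O\big(n\,2^m(\log s+m\log 2d)\big).$$

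*Proof sketch.* We eliminate the $m$ fibre variables one at a time, as in the classical proof of Hardt's theorem. Following Nguyen and Nguyen (2026), we then stop and count connected sign cells in the parameter space. Fibres over the same cell are homeomorphic. Appendix C.1 gives the full proof. ∎

### 5.2 Lower Bound

**Theorem 5.2.** *Let $m$ exceed an absolute constant, and let $n\ge1$, $d\ge2$ and $s\ge8(m+n)$. Then*
$$\log H(m,n,s,d)=\Omega\big(n\,3^{m/8}\log(2+sd/m^2)\big).$$
*If $d\ge m$, then $3^{m/8}$ can be replaced by $3^{m/3}$. The fibres that witness the bound are compact, and each has $n$ components, all contractible.*

The following lemma converts intrinsic vertices into homeomorphism types.

**Lemma 5.3** (Doubling). *Let $X$ be a closed semi-algebraic set, let $t$ be a coordinate function, and put*
$$X_y=\{(x,w)\in X\times\mathbb R:\ t(x)+w^2=y\}.$$
*If $X$ has an intrinsic vertex with $t=a$ for every $a\in[T]$, then $v(X_y)$ takes at least $T$ values for $0<y<T$.*

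*Proof sketch of Theorem 5.2.* Take all $d_k=2$ in Theorem 4.5, so that $T=R^{3^K}$. Double $n$ disjoint copies of the book at levels $y_1,\dots,y_n$. The homeomorphism type determines the multiset of the $n$ vertex counts. Appendix C.2 proves the lemma and the theorem. ∎

**Remark 5.4** (Tightness of the bounds). We have $\log(2+sd/m^2)=\Omega(\log(sd)/\log m)$. In the range of Theorem 5.2, the two bounds therefore give
$$\log H(m,n,s,d)=n\,2^{\Theta(m)}\log(sd).$$
The count is singly exponential in the number of parameters and doubly exponential in the number of fibre variables.

**Remark 5.5** (Comparison to prior works). For $n=1$, $d=2$ and $s=O(m)$, the theorem of Basu and Vorobjov allows only $2^{O(m^2)}$ homotopy types. Theorem 5.2 gives $2^{2^{\Omega(m)}}$ homeomorphism types within the homotopy type of a point.

## 6 Homeomorphism Types in Algebraic Families

Neither inequalities nor several equations are needed.

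**Theorem 6.1** (Cubic pencils). *For all large $m$, there are a cubic polynomial $P$ and a linear form $L$ on $\mathbb R^m$ such that the hypersurfaces $\{P+yL=0\}$, $y\in\mathbb R$, have $2^{2^{\Omega(m)}}$ homeomorphism types.*

Degree three is the least possible, since quadric hypersurfaces in $\mathbb R^m$ have only $O(m^2)$ affine types.

**Theorem 6.2** (Complex families). *For all large $m$, there is an algebraic subset of $\mathbb C^m\times\mathbb C$, defined by $O(m)$ equations of degree at most two, whose fibres over $\mathbb C$ have $2^{2^{\Omega(m)}}$ homeomorphism types.*

Both theorems are proved in Appendix D.

## 7 Applications

**Theorem 7.1** (Triangulations and stratifications). *For all large $m$, each of the following classes contains a set $X$ with $v(X)\ge2^{2^{\Omega(m)}}$:*

1. *compact subsets of $\mathbb R^m$ defined by $O(m)$ equations of degree at most two;*
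2. *cubic hypersurfaces in $\mathbb R^m$;*
3. *subsets of $\mathbb C^m$ defined by $O(m)$ equations of degree at most two.*

*Every triangulation of $X$ has at least $v(X)$ vertices. Every Whitney stratification of $X$ has at least $v(X)$ points in its zero-dimensional strata.*

By Lemma 2.1, a finite set of this size has no quantifier-free description by singly exponentially many polynomials of singly exponential degree. Thus doubly exponential cost is unavoidable both for triangulation and for Whitney stratification algorithms such as that of Rannou (1998).

The construction is also informative in fixed dimension. A partition satisfies the *frontier condition* if the closure of each part is a union of parts.

**Corollary 7.2** (Arrangements). *Let $m=c_0+\dots+c_K$, with $K,c_0\ge1$ and $c_1,\dots,c_K\ge2$. For $s\ge3m$, there is a set of at most $s$ polynomials of degree at most $K+1$ with the following property. Every finite partition of $\mathbb R^m$ into connected sign-invariant sets that satisfies the frontier condition has $\Omega_m(s^{c_0c_1\cdots c_K})$ parts.*

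For example, $s$ quadrics in $\mathbb R^5$ can require $\Omega(s^6)$ parts, although they have only $O(s^5)$ connected sign cells. In $\mathbb R^6$ they can require $\Omega(s^9)$ parts. Vertical decompositions have $O(s^{2m-4+\varepsilon})$ cells for fixed degree and fixed $m\ge4$ (Chazelle et al. 1991; Koltun 2004). Already in dimension six, no cell complex achieves that bound. Proofs are in Appendix E.

## 8 Conclusion and Future Work

The topology of a multi-cone records every stage of a nested block elimination. As a result, homeomorphism types, triangulations and Whitney stratifications are doubly exponential in the worst case. We have not determined the base of the inner exponential, which for $d\ge m$ lies between $3^{1/3}$ and $2$. Our examples also do not obstruct computing Betti numbers, or a homotopy equivalent complex, in singly exponential time.

## Appendix A. Omitted Proofs for Section 2

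**Proof of Lemma 2.6.** (1) In a simplicial complex, the open star of a simplex is the product of the open simplex and an open cone. A Whitney stratified closed set is locally a product along each stratum, by Thom's first isotopy lemma (Mather 2012). So every point in an open simplex or stratum of positive dimension is a product point. Finiteness follows because $X$ has a finite semi-algebraic Whitney stratification (Bochnak, Coste and Roy 1998, Section 9.7).

(2) Suppose a point $p$ of the finite set has a neighbourhood $Z\times\mathbb R$, with $p=(z_0,0)$. The space $Z$ is locally compact and metrizable. Choose a continuous, compactly supported $\chi:Z\to[0,1]$ with $\chi(z_0)=1$, and set
$$h_u(z,a)=\Big(z,\ a+\tfrac u2\,\chi(z)\max\{0,1-|a|\}\Big).$$
These homeomorphisms have a common compact support, so they extend by the identity to an isotopy of $X$. It moves $p$ along a nontrivial arc, which no finite set contains. ∎

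## Appendix B. Omitted Proofs for Section 4

**Proof of Proposition 4.1.** The map $(t,z_1/\tau_1,\dots,z_{k-1}/\tau_{k-1})$ is continuous on $O_k\cup O_{k-1}$ and equals $\rho_{k-1}$ on $O_{k-1}$. It sends $\rho_k^{-1}(W)$ into the closed set $\pi_k(W)$. This proves the inclusion $\subset$.

Conversely, let $p\in O_{k-1}$ and suppose $(\rho_{k-1}(p),\theta)\in W$. Replace the $k$-th block of $p$ by $(\varepsilon,\varepsilon\theta)$, with $\varepsilon\ne0$. The resulting point lies in $\rho_k^{-1}(W)$ and tends to $p$ as $\varepsilon\to0$. ∎

**Proof of Lemma 4.2.** The elements of $[R_{k-1}]$ are exactly the sums $\sum_{j=0}^{d_k}R_k^ja_j$ with $a_j\in[R_k]$. Together with (1), this gives $\subset$.

Conversely, let $p\in G_{k-1,i}$ and write $\ell_{k-1,i}(p)$ as such a sum. Consider the system
$$\ell_{k-1,h}(p)=\sum_{j=0}^{d_k}R_k^j\,\xi_{h+j},\qquad 1\le h\le D_{k-1}.$$
Setting $\xi_{i+j}=a_j$ solves equation $i$. Solve the equations $h>i$ in increasing order for $\xi_{h+d_k}$, and the equations $h<i$ in decreasing order for $\xi_h$.

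The point of $U_k$ with coordinates $\ell_{k,h}=\xi_h$ lies in $G_{k,i}\cap\dots\cap G_{k,i+d_k}$. By (1), it projects to $p$. ∎

**Proof of Proposition 4.3.** Each $O_k$ is a Boolean combination of the marked coordinate hyperplanes. Put $\hat G_{k,i}=\rho_k^{-1}(G_{k,i})$. By (2), $\hat G_{K,i}=F_i\cap O_K$. Since $G_{k-1,i}$ is closed, Proposition 4.1 and Lemma 4.2 give
$$\hat G_{k-1,i}=O_{k-1}\cap\overline{\hat G_{k,i}\cap\dots\cap\hat G_{k,i+d_k}}.$$
By downward induction, every $\hat G_{k,i}$ is a closure term in the marked hypersurfaces. Finally, $\bigcap_{i\le b}\hat G_{0,i}=[T]^b\times\{0\}$. ∎

**Proof of Lemma 4.4.** Let $X$ be a book and put $N=\dim_{\mathbb R}(E\times\mathbb F)$.

**Step 1: Recover the binding.** Let $M$ be the set of points of $X$ with an open neighbourhood homeomorphic to $\mathbb R^N$. It contains $E\times(\Lambda_i\setminus0)$ for $i=r+1,r+2$. It misses $F_i\times(\Lambda_i\setminus0)$ for $i\le r$, since these sets are open in $X$ and have dimension less than $N$.

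It also misses $E$. Suppose $p\in E$ had such a neighbourhood $U$. By invariance of domain, the $N$-manifold $U\cap(E\times\Lambda_{r+1})$ would be open in $U$. But $p$ is a limit of points of $E\times(\Lambda_{r+2}\setminus0)$, a contradiction.

Hence $E=\overline M\setminus M$, and homeomorphisms of books respect the binding.

**Step 2: Recover the marks.** Each $F_i$ is connected. The components of $X\setminus E$ are therefore the sets $F_i\times\Gamma$, where $\Gamma$ is a component of $\Lambda_i\setminus0$. The closure of such a component meets $E$ exactly in $F_i$. A homeomorphism maps components to components, which proves the first claim. An isotopy preserves each component by continuity, so it preserves each $F_i$. ∎

## Appendix C. Omitted Proofs for Section 5

### C.1 Proof of Theorem 5.1

Let $Y\subset\mathbb R^n$ be a finite set of parameters with pairwise non-homeomorphic fibres. We bound $|Y|$.

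**Step 1: Eliminate the fibre variables.** Let $\mathcal P'_m$ be the set of polynomials defining $S$. For $j=m,\dots,1$, suppose that $\mathcal P'_j\subset\mathbb R[x_1,\dots,x_j,y]$ has been constructed. After a generic linear change of $x_1,\dots,x_j$, the following holds for all $P\in\mathcal P'_j$ and $y\in Y$:

$(*)$ Either $P(\cdot,y)=0$, or its degree in $x_j$ equals its total degree.

Let $\mathcal P_j$ consist of $\mathcal P'_j\cup\{x_j\}$ and all their derivatives in $x_j$. Property $(*)$ passes to derivatives. Put $\mathcal P'_{j-1}=\operatorname{Elim}(\mathcal P_j)$. Later coordinate changes involve only $x_1,\dots,x_{j-1}$. They preserve $(*)$, closure under $\partial/\partial x_j$, and the conclusion of Theorem 2.2.

Let $\mathcal Q\subset\mathbb R[y]$ consist of $\mathcal P'_0$ and all coefficients of the members of $\mathcal P_1,\dots,\mathcal P_m$, viewed as polynomials in $x$.

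**Step 2: Count cells.** The sizes and degrees of the sets $\mathcal P'_j$ have upper bounds satisfying $s_{j-1}=O(s_j^2\Delta_j^5)$ and $\Delta_{j-1}=2\Delta_j^2$. Hence
$$2\Delta_{m-i}=(2d)^{2^i},\qquad \log s_{m-i}\le2^i\big(\log s+O(i\log2d)\big).$$
Each polynomial has at most $(\Delta_0+1)^m$ coefficients. By Lemma 2.1, the logarithm of the number of connected sign cells of $\mathcal Q$ is $O(n2^m(\log s+m\log2d))$. It remains to show that each cell contains at most one point of $Y$.

**Step 3: Lift a path.** Let $\gamma:[0,1]\to\mathbb R^n$ be a path in one cell, with $\gamma(0)\in Y$. Along $\gamma$, each polynomial in $\mathcal P_j$ has a fixed set of monomials in $x$. By $(*)$, it either vanishes identically along $\gamma$, or its leading coefficient in $x_j$ is independent of $x$ and never vanishes.

We construct bijections $\varphi_j^u$ of $\mathbb R^j$, jointly continuous in the point and in $u$, such that $\varphi_j^0=\mathrm{id}$ and
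$$\operatorname{sign}P(\varphi_j^u(x),\gamma(u))\ \text{ is independent of }u\text{ for all }P\in\mathcal P'_j.$$
The case $j=0$ holds because $\mathcal P'_0\subset\mathcal Q$.

Given $\varphi_{j-1}^u$ and $x'\in\mathbb R^{j-1}$, the path $u\mapsto(\varphi_{j-1}^u(x'),\gamma(u))$ stays in one connected sign cell of $\operatorname{Elim}(\mathcal P_j)$. The sign table of $\mathcal P_j$ is therefore constant along it.

Let $\psi_{x',u}:\mathbb R\to\mathbb R$ map the roots at time $0$ to the roots at time $u$, in order. There is at least one root, since $x_j\in\mathcal P_j$. Extend the map affinely between consecutive roots and by translations outside them. It is an increasing bijection that preserves sign vectors. Set
$$\varphi_j^u(x',x_j)=\big(\varphi_{j-1}^u(x'),\ \psi_{x',u}(x_j)\big).$$

**Step 4: Check continuity.** Let $(x'_\nu,u_\nu)\to(x',u)$, and write $\psi_\nu$ and $\psi$ for the corresponding maps. It suffices to show that every such sequence has a subsequence along which $\psi_\nu\to\psi$ uniformly.

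The roots are locally bounded, because the leading coefficients do not vanish. We may therefore assume that the sign table is independent of $\nu$, and that the $i$-th roots at times $0$ and $u_\nu$ converge to limits $a_i$ and $b_i$. These limits are roots.

Every root over $(x',\gamma(0))$ is one of the $a_i$. Indeed, it is a simple root of some derivative in $\mathcal P_j$, and simple roots persist under perturbation.

Let $\sigma_i$ be the sign condition of the $i$-th root, with strict inequalities relaxed to weak ones. Both $a_i$ and $b_i$ satisfy $\sigma_i$ on their respective lines, and hence so does $\psi(a_i)$. By Lemma 2.3, the solution set of $\sigma_i$ on the second line is connected. It is also finite, since $\sigma_i$ includes a nontrivial equation. Thus $\psi(a_i)=b_i$.

It follows that the polygonal graphs of $\psi_\nu$ converge in Hausdorff distance to the graph of $\psi$. Since $\psi$ is Lipschitz, $\psi_\nu\to\psi$ uniformly.

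Finally, $\varphi_m^1$ is a continuous bijection of $\mathbb R^m$, hence a homeomorphism by invariance of domain. It maps $S_{\gamma(0)}$ onto $S_{\gamma(1)}$. Cells are path-connected, so each contains at most one point of $Y$. ∎

### C.2 Proofs of Lemma 5.3 and Theorem 5.2

**Proof of Lemma 5.3.** The part of $X_y$ with $w\ne0$ consists of two open copies of $X\cap\{t<y\}$. Suppose $y$ avoids the finite exceptional set of Theorem 2.4. For small $\delta$, the part with $|w|<\delta$ is then homeomorphic to $t^{-1}(y)\times(-\delta,\delta)$, so it has no intrinsic vertex. Therefore
$$v(X_y)=2\,\#\{\text{intrinsic vertices of }X\text{ with }t<y\}.$$
Choose one such $y$ in each interval $(a,a+1)$, $a\in[T]$. The resulting numbers are finite and strictly increasing. ∎

**Proof of Theorem 5.2.** Take $\mathbb F=\mathbb R$, $b=1$ and all $d_k=2$. Then
$$\dim E=3K+1,\qquad D_K=2K+1,\qquad r=5K+1,\qquad T=R^{3^K}.$$

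**Step 1: Define the family.** Let $X$ be the part of the book on which $-1\le t\le T$ and the vector of all other coordinates has norm at most one. It is compact. The $T$ points from Theorem 4.5 remain intrinsic vertices, since $X$ contains a neighbourhood of each in the book.

For $0<y<T$, scaling the other coordinates to zero deformation retracts $X_y$ onto the arc $\{t+w^2=y,\ t\ge-1\}$. So $X_y$ is contractible.

With one more coordinate $e$, define $S$ by
$$x\in X\quad\wedge\quad\bigvee_{\nu=1}^n\big(e=\nu\ \wedge\ t+w^2=y_\nu\big).$$
Its fibre is $X_{y_1}\sqcup\dots\sqcup X_{y_n}$. For $y\in(0,T)^n$, the homeomorphism type of this fibre determines the multiset of the numbers $v(X_{y_\nu})$. By Lemma 5.3, there are at least $T^n/n!\ge(T/n)^n$ types.

**Step 2: Meet the degree bound.** Put $q=\lfloor s/2m\rfloor\ge4$. The construction so far uses $3K+5$ fibre variables.

If $d\ge m$, take $K=\lfloor(m-5)/3\rfloor$ and $R=q\lfloor d/(K+1)\rfloor$. The factors of each $f_i$ in (2) can be grouped into $q$ polynomials of degree at most $d$.

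For general $d\ge2$, introduce $5K+1$ new variables for the products
$$\alpha_k=\alpha_{k-1}\tau_k,\quad \beta_k=\tau_k\beta_{k+1},\quad \omega_k=\alpha_{k-1}\beta_{k+1},\quad \omega_kz_{k,j},\quad \alpha_Kt,\tag{3}$$
where $\alpha_0=\beta_{K+1}=1$. Each is defined by an equation of degree at most two. Passing to this graph does not change the homeomorphism type of a fibre, and it makes $\tau$ and every $\hat\ell_i$ linear. Take $K=\lfloor(m-6)/8\rfloor$ and $R=qd$, and again group the factors of each $f_i$ into $q$ polynomials.

In both cases, set any unused coordinates to zero with one sum of squares.

**Step 3: Count the polynomials.** The grouped factors contribute at most $mq\le s/2$ polynomials, and the disjunction contributes $2n$. The block coordinates, the lines $\Lambda_i$, the truncation and the unused coordinates contribute at most $8K+7$. In the second case, (3) adds $5K+1$. In both cases the total is at most $s/2+2n+3m\le s$.

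**Step 4: Conclude.** In both cases $R\ge\max\{4,\,sd/(4m^2)\}$. Also $n\le s/8\le mR$, which is at most $\sqrt T$ for large $m$. Hence
$$\log H(m,n,s,d)\ \ge\ \tfrac n2\log T\ =\ \tfrac n2\,3^K\log R.$$
The two choices of $K$ give the two stated bounds. ∎

## Appendix D. Omitted Proofs for Section 6

Throughout this appendix, take $b=1$, $R=2$ and all $d_k=1$. Then $T=2^{2^K}$ and $r=O(K)$.

**Lemma D.1.** *The book of the marked hypersurfaces is homeomorphic, preserving $t$, to a set defined by $O(K)$ equations of degree at most two in $O(K)$ variables.*

*Proof.* Write $F_i=\{f_i=0\}$ for all $i\le r$, and put $g_j=\eta_2-j\eta_1$ for $j\le r+2$. The book is defined by
$$\prod_jg_j=0,\qquad f_i\prod_{j\ne i}g_j=0\quad(i\le r).$$
Indeed, all the equations hold when $\eta=0$. When $\eta\in\Lambda_i\setminus0$, they reduce to membership in $F_i$.

The products (3) compute $\tau$ and all $\hat\ell_i$ with $O(K)$ multiplications, not counting linear combinations. Each $f_i$ needs at most one more. Prefix and suffix products compute all $\prod_{j\ne i}g_j$ with $O(K)$ multiplications. Introduce one variable and one quadratic equation for each multiplication. ∎

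**Proof of Theorem 6.1.**

**Step 1: A family of intersections of quadrics.** Apply Lemma 5.3 to the real set of Lemma D.1. We obtain proper algebraic subsets
$$V_y=\{p_1=\dots=p_h=0\}\subset\mathbb R^N,\qquad N,h=O(K),$$
with at least $T$ homeomorphism types. Each $p_i$ has degree at most two, and only $p_h=t+w^2-y$ depends on $y$. Choose $K=\Omega(m)$ with $N+h\le m$, and add zero polynomials to the list until $N+h=m$.

**Step 2: Pass to one cubic.** Define
$$W_y=\Big\{(x,\lambda)\in\mathbb R^N\times\mathbb R^h:\ \sum_i\big(2\lambda_ip_i(x)-\lambda_i^2\big)=0\Big\}.$$
This is a pencil of the required form, with $L=-2\lambda_h$. Substituting $\mu=\lambda-p(x)$ turns the equation into $|\mu|=|p(x)|$. Rescaling $\mu$ over the complement of $V_y$ gives a homeomorphism
$$W_y\cong\{(x,\mu):|\mu|=\operatorname{dist}(x,V_y)\}.$$
The rescaling and its inverse are continuous over $V_y$, because both radii tend to zero there.

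**Step 3: Recover $V_y$.** Over the complement of $V_y$, this space is a sphere bundle and hence a manifold.

Suppose $V_y$ is a smooth submanifold of codimension $c\ge1$ near $x$. By the tubular neighbourhood theorem, $W_y$ is locally the product of $\mathbb R^{N-c}$ and the open cone on $S^{c-1}\times S^{h-1}$. The reduced homology of this product of spheres has total rank three. So does the local homology of $W_y$ at $(x,0)$, which is therefore not a manifold point.

Such points $x$ are dense in the semi-algebraic set $V_y$, and the non-manifold locus is closed. Thus the non-manifold locus of $W_y$ is exactly $V_y\times\{0\}$. Non-homeomorphic sets $V_y$ therefore give non-homeomorphic cubics $W_y$. ∎

**Proof of Theorem 6.2.** Let $\mathbb F=\mathbb C$. Let $F_i^y$ be the translate of $F_i$ by $y$ in the coordinate $t$, and put
$$Z_y=\mathcal B(F_1,\dots,F_r,F_1^y,\dots,F_r^y).$$
The proof of Lemma D.1, applied also with $t-y$ in place of $t$, realizes this family by $O(K)$ equations of total degree at most two in $O(K)$ variables.

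For $y\in[T]$, Proposition 4.3 gives
$$\big|\Psi(F_1,\dots,F_r)\cap\Psi(F_1^y,\dots,F_r^y)\big|=\big|[T]\cap([T]+y)\big|=T-y.$$
Suppose $Z_{y'}\cong Z_y$ with $y'\in[T]$. By Lemma 4.4, $T-y'$ is the cardinality of this same closure term, evaluated at some $2r$-tuple of marked sets of $Z_y$. There are at most $(2r)^{2r}$ such tuples. The number of homeomorphism types is therefore at least
$$T/(2r)^{2r}=2^{2^K-O(K\log K)}.$$
Take $K=\Omega(m)$ and set any unused coordinates to zero. ∎

## Appendix E. Omitted Proofs for Section 7

**Proof of Theorem 7.1.** Let $X$ be the set of Lemma D.1. By Theorem 4.5, it has at least $T=2^{2^K}$ intrinsic vertices. Over $\mathbb C$, this proves (3).

For (1), choose $\varrho$ larger than the norms of these vertices, and take
$$V=\{(x,u):x\in X,\ |x|^2+u^2=\varrho^2\}.$$
This set is compact and contains an open copy of $X\cap\{|x|<\varrho\}$. Hence $v(V)\ge T$.

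For (2), form the cubic $W$ from the equations of $V$, as in the proof of Theorem 6.1. Its non-manifold locus is $V$. In an open subset $Z\times\mathbb R$ of $W$, that locus is invariant under translations of $\mathbb R$, so it has the form $Z'\times\mathbb R$. A point of $V$ that is a product point of $W$ is thus a product point of $V$. Hence $v(W)\ge v(V)$.

In each case we may take $K=\Omega(m)$ and pad the dimension as in Appendix D. The claims about triangulations and stratifications follow from Lemma 2.6. ∎

**Proof of Corollary 7.2.** Take $b=c_0$, $d_k=c_k-1$ and $R=\lfloor s/m\rfloor-1\ge2$, so that $E=\mathbb R^m$. Use the block coordinates and the individual factors in (2). These are at most $m(R+1)\le s$ polynomials, of degree at most $K+1$.

Each marked hypersurface is a union of parts. By the frontier condition, the unions of parts are closed under Boolean operations and closure. Proposition 4.3 then shows that the finite set $[T]^b\times\{0\}$ is a union of parts. Parts are connected, so each of its $R^{c_0c_1\cdots c_K}$ points is a part by itself. ∎
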